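# The Price of Popularity in Joint Assortment-Inventory Optimization under MNL Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When customers follow the multinomial logit (MNL) model and products can sell out, making products more attractive can lower the retailer's optimal profit. Liang, Mao and Wang gave an example with a loss of about 0.3% and showed that it traps a learning heuristic that is optimistic about attractions only. We ask how large the loss can be. If a cycle brings $\lambda$ customers on average, and always at least one, the worst-case ratio of the optimal profits before and after the increase is exactly $1+\ln\lambda$. The worst-case long-run profit share of the heuristic is exactly its reciprocal. The ratio is $1+\Theta(\lambda^{-1/2})$ for deterministic traffic and $1+(1+o(1))\sqrt{(\ln\lambda)/\lambda}$ for Poisson traffic. For every traffic distribution, a renewal index determines it up to absolute constants. With at most $n$ customers per cycle, the worst case is $\frac1\pi\ln n+O(1)$, by a reduction to Landau's theorem on bounded analytic functions.

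**Keywords:** assortment planning, stockout-based substitution, multinomial logit, upper confidence bound, renewal theory

## 1. Introduction

Retailers spend heavily to make their products more appealing. In static MNL assortment optimization this cannot backfire, because the optimal profit is nondecreasing in every attraction parameter. The same monotonicity justifies learning algorithms that replace unknown attractions by upper confidence bounds (UCBs).

Limited inventory breaks the monotonicity. Liang, Mao and Wang (2023), henceforth LMW, show this with two products and two customers (their Example 2). They use the example to reject the "UCB-only" heuristic and to motivate an algorithm that also inflates the known unit profits. However, the loss in their example is only about 0.3%. This raises the question of the present paper: *how much optimal profit can be lost when products become more attractive, if the retailer may reoptimize?* We call the worst-case ratio the *price of popularity*.

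Large losses arise because attractions determine the order in which products sell. Consider two products with one unit each and profits $1$ and $1/2$. One or two customers arrive, with equal probability, and both products are far more attractive than the outside option. If the first product is much more attractive than the second, stocking both earns nearly $5/4$. Now raise the second product's attraction until it sells first. Stocking both earns about $1$, and so does stocking the first alone. A fifth of the profit is gone.

We make three contributions. First, we prove that the price of popularity for mean traffic $\lambda$ is exactly $1+\ln\lambda$ in the worst case. The upper bound does not depend on the number of products, the profits, the attractions or the capacities. It remains tight when no product is more attractive than the outside option.

Second, we identify the traffic distributions that cause large losses. We give matching bounds for deterministic, Poisson and bounded traffic, and a constant-factor characterization for every distribution.

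Third, we determine the exact worst-case long-run performance of the UCB-only heuristic. It is nearly optimal under large, predictable traffic, but can earn an arbitrarily small share of the optimum under dispersed traffic.

Section 2 reviews related work and Section 3 gives the model. Sections 4–6 present the three contributions, and Section 7 concludes. Proofs not given in the text are in the Electronic Companion.

## 2. Literature Review

**Monotonicity and optimism.** Agrawal et al. (2019, Lemma A.3) prove monotonicity of the optimal profit for one customer. This is the case $\lambda=1$ of our Theorem 1. Aouad and Segev (2023) prove stability of expected sales under perturbations of the attractions. LMW build on that stability and supply the counterexample above. Our bounds allow increases of arbitrary size.

**Planning under stockout-based substitution.** Following Mahajan and van Ryzin (2001), this literature develops heuristics and approximation algorithms; Sun and Udwani (2026) survey the current guarantees. Comparisons with fluid relaxations give indirect bounds for our question.

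Under a total capacity constraint, Feldman et al. (2026) attain $0.486$ of a fluid linear program for deterministic or Poisson traffic, and $0.4328$ for traffic with increasing failure rate. Under MNL that program is monotone in the attractions, so their results bound our ratio by about $2.06$ and $2.31$ in those settings. They also show that the deterministic comparison cannot beat $1/2$. Additive comparisons, such as that of Liang, Jasin and Uichanco (2021), have errors that grow with the number of products. We use a tighter benchmark whose relative error vanishes uniformly over instances. We know of no earlier tight bound on the price of popularity with more than one customer.

**Techniques that we borrow.** Embedding an urn process in continuous time goes back to Athreya and Karlin (1968). For MNL stockouts we use the Poisson representation stated in Wang et al. (2026, Lemma 1), who credit it to Zhou et al. (2026). Integration over profit thresholds is familiar from revenue-ordered assortments (Berbeglia and Joret 2020). We also use results of Landau (1913), Kaluza (1928), Erickson (1973) and Klaassen (1985), each stated where it is needed.

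## 3. Problem Formulation

We use the single-cycle model of LMW, in which leftovers are salvaged at cost. Product $i\in[N]$ has attraction $v_i>0$ and unit profit $r_i\ge0$. The outside option has $v_0=1$ and $r_0=0$.

The retailer chooses a plan $u$ from a finite, downward-closed set $\mathcal U\subset\mathbb Z_+^N$. We write $S(u)=\{i:u_i>0\}$. This covers the product capacities, total capacity and cardinality constraint of LMW. Our lower bounds use only product capacities.

Then $M$ customers arrive, where $M$ has law $\mathcal M$ and is independent of their choices. A customer who finds the set $A$ in stock picks $i\in A\cup\{0\}$ with probability $v_i/(1+\sum_{j\in A}v_j)$. Let $V_m(u;v,r)$ be the expected profit from exactly $m$ customers, and put
$$
R(u;v,r)=\mathbb E\,V_M(u;v,r),\qquad R^*(v)=\max_{u\in\mathcal U}R(u;v,r),\qquad V_m^*(v)=\max_{u\in\mathcal U}V_m(u;v,r).
$$

**Definition 1.** The *price of popularity* is
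$$
\rho(\mathcal M)=\sup\frac{R^*(v)}{R^*(w)},
$$
where the supremum is over all $N,\mathcal U,r$ and all $v\le w$ with $R^*(w)>0$. We write $\rho_m$ when $M\equiv m$.

Conditioning on $M\ge1$ scales all profits equally and leaves $\rho$ unchanged. Except when discussing Poisson traffic, we therefore assume $M\ge1$. Let
$$
\lambda=\mathbb EM<\infty,\qquad p_k=\mathbb P(M\ge k),\qquad \ell(s)=\mathbb E\min\{M,s\}.
$$

**Poisson representation.** Let $\Pi_0,\dots,\Pi_N$ be independent Poisson processes with rates $v_0,\dots,v_N$. With $u_0=\infty$, put
$$
Z_i(\tau)=\min\{\Pi_i(\tau),u_i\},\qquad Y(\tau)=\sum_{i\ge0}Z_i(\tau).
$$
By memorylessness, the labels of the successive jumps of $Y$ have the law of the customers' choices. Removing stock deletes entries from this sequence. In particular, *dropping some products never lowers the expected sales of the others.*

## 4. The Worst Case for a Given Mean Traffic

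**Theorem 1.** *For every $\lambda\ge1$,*
$$
\sup_{\mathcal M:\ \mathbb EM=\lambda}\rho(\mathcal M)=1+\ln\lambda .
$$
*The supremum is unchanged if all attractions must be at most $1$.*

### 4.1. Upper Bound

We first show that popularity can hurt only through products whose profit is below the best expected profit from a single customer.

**Lemma 1.** *Let $v\le w$, and let $z\ge0$ satisfy*
$$
\sum_{i\in S(u)}w_i(r_i-z)^+\le z. \tag{1}
$$
*Put $\hat r_i=r_i+(1-v_i/w_i)(z-r_i)^+$. Then $V_m(u;w,\hat r)\ge V_m(u;v,r)$ for every $m$.*

Condition (1) says that, under $w$, no subset of $S(u)$ earns more than $z$ in expectation from one customer.

The upper bound in Theorem 1 now follows quickly. Fix $u\in\mathcal U$, let $x_i$ be its expected sales under $v$, and take $z=R^*(w)$. Every subset of $S(u)$ can be stocked and at least one customer arrives, so (1) holds. It also holds for the profits $\tilde r_i=\max\{r_i,z\}$, which Lemma 1 leaves unadjusted.

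For $\alpha\in(0,1]$, obtain $u^\alpha$ from $u$ by dropping the products with $r_i<\alpha z$. Then
$$
\sum_{i:\,r_i\ge\alpha z}\tilde r_ix_i\le R(u^\alpha;v,\tilde r)\le R(u^\alpha;w,\tilde r)\le z\min\{\lambda,1/\alpha\}.
$$
The first inequality holds because dropping products does not lower the remaining sales. The second is Lemma 1. For the third, each customer contributes at most $z$ by (1), while $\alpha\tilde r_i\le r_i$ on $S(u^\alpha)$ gives $\alpha R(u^\alpha;w,\tilde r)\le R^*(w)=z$.

Since $\tilde r_i\min\{1,r_i/z\}=r_i$, integrating over $\alpha$ yields
$$
R(u;v,r)\le z\int_0^1\min\{\lambda,1/\alpha\}\,d\alpha=(1+\ln\lambda)\,R^*(w).
$$

### 4.2. Lower Bound

Raising attractions can shuffle or reverse a profitable selling order.

**Lemma 2.** *Let $\mathcal U=\{0,1\}^N$, $r_1\ge\dots\ge r_N$ and $v_k=L^{N+1-k}$. As $L\to\infty$, we have $R^*(v)\to\sum_{k\le N}r_kp_k$. Moreover:*

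*(a) If $w_k=L^N$ for all $k$, then $R^*(w)\to\max_{s\le N}\frac{\ell(s)}s\sum_{k\le s}r_k$.*

*(b) If $w_k=L^{N+k}$, then $R^*(w)\to\max_{s\le N}\sum_{k\le s}r_{s+1-k}\,p_k$.*

**Example 1.** Fix $\lambda>1$ and an integer $n>\lambda$. Let $\varepsilon=\ln\lambda/\ln n$ and, for $k\le n$,
$$
p_k=k^\varepsilon-(k-1)^\varepsilon,\qquad a_k=k^{1-\varepsilon}-(k-1)^{1-\varepsilon}.
$$
Set $p_k=0$ for $k>n$. Both sequences decrease from $1$, and the mean traffic is $n^\varepsilon=\lambda$.

With $N=n$ and $r=a$, the limit in Lemma 2(a) is $1$. Concavity gives $p_k\ge\varepsilon k^{\varepsilon-1}$ and $a_k\ge(1-\varepsilon)k^{-\varepsilon}$. Hence
$$
\Sigma_n:=\sum_{k\le n}a_kp_k\ \ge\ 1+\varepsilon(1-\varepsilon)(\ln n-1)\ \longrightarrow\ 1+\ln\lambda .
$$
This proves the lower bound in Theorem 1. Section EC.2 adapts the example to attractions at most $1$. □

## 5. The Role of the Traffic Distribution

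### 5.1. Deterministic and Poisson Traffic

The traffic in Example 1 is highly dispersed. Predictable traffic behaves very differently.

**Theorem 2.** *(a) For every $m$, $\rho_m\le1+26/\sqrt m$. There is a constant $c_0>0$ such that $\rho_m\ge1+c_0/\sqrt m$ for all large $m$.*

*(b) For Poisson traffic with mean $\lambda\to\infty$,*
$$
\rho(\mathcal M)=1+(1+o(1))\sqrt{\frac{\ln\lambda}{\lambda}}.
$$

**Proof outline.** We compare the optimal profit with a benchmark that stops the Poisson processes at a fixed time. Let $f_i(\tau)=\mathbb EZ_i(\tau)$, which depends on $u_i$ and $v_i$, and define
$$
\Phi_v(s)=\max\Big\{\sum_{i\in[N]}r_ig_i:\ u\in\mathcal U,\ \tau\ge0,\ 0\le g_i\le f_i(\tau),\ \tau+\sum_{i\in[N]}g_i\le s\Big\}.
$$
This value is nondecreasing in $v$ and $s$. Each $f_i$ is concave with $f_i(0)=0$, so scaling $(\tau,g)$ shows that $\Phi_v(s)/s$ is nonincreasing. The upper bounds rest on the following estimate, which is uniform over instances.

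**Lemma 3.** *For $m\ge16$,*
$$
(1-3/\sqrt m)\,\Phi_v(m)\le V_m^*(v)\le(1+10/\sqrt m)\,\Phi_v(m).
$$

### 5.2. Arbitrary Traffic

Let $M_1,M_2,\dots$ be independent copies of $M$, and define
$$
\nu_m=\min\{j:M_1+\dots+M_j\ge m\},\qquad H(m)=\mathbb E\nu_m,\qquad \Gamma(\mathcal M)=\mathbb EH(M).
$$
Thus $\Gamma$ is the expected number of fresh cycles needed to match the traffic of one independent cycle. Put $q_k=H(k)-H(k-1)$, with $H(0)=0$.

**Theorem 3.** *For every traffic law,*
$$
\Gamma/4\le\rho(\mathcal M)\le\min\{5\Gamma,\ \Gamma+178\}.
$$
*If $q_k$ is nonincreasing on $\{k:p_k>0\}$, then $\rho(\mathcal M)\ge\Gamma$. This holds in particular when $(p_k)$ is positive and log-convex, that is, when $M$ has decreasing failure rate.*

**Proof outline.** By Theorem 2(a), popularity costs little when the traffic is known. It remains to bound the value of knowing it.

**Lemma 4.** *For all $m$ and $w$, $V_m^*(w)\le H(m)R^*(w)$.*

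To see this, stock the optimal plan for $m$ customers once, and run successive cycles without replenishment. Each cycle starts from a feasible plan, so its conditional expected profit is at most $R^*(w)$. The event $\{\nu_m\ge j\}$ is determined before cycle $j$. The first $\nu_m$ cycles therefore earn at most $H(m)R^*(w)$ in expectation, and they include the first $m$ customers.

### 5.3. Bounded Traffic

Let $\gamma_k=4^{-k}\binom{2k}k$. Landau's constants are
$$
G_n=\sum_{k=0}^{n-1}\gamma_k^2=\frac1\pi\ln n+O(1).
$$

**Theorem 4.** *Among traffic laws on $\{1,\dots,n\}$, the maximum of $\Gamma$ is exactly $G_n$, and*
$$
G_n\le\sup_{\mathcal M}\rho(\mathcal M)\le G_n+178 .
$$
*Moreover, $\mathbb EV_M^*(w)\le G_nR^*(w)$ for all these laws and all instances, and the constant $G_n$ is best possible.*

The last statement gives the exact worst-case value of a perfect traffic forecast. The example in Section 1 corresponds to $G_2=5/4$. The proof writes $\Gamma$ as a partial sum of the Taylor coefficients of an analytic function bounded by $1$.

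## 6. Consequences for Online Optimization

In the online problem, cycles repeat independently. The attractions are unknown but bounded by a known $v_{\max}$.

We recall the estimator of LMW. For each product $i$, count the no-purchases between consecutive purchases of $i$, while $i$ is available. These counts are i.i.d. geometric with mean $1/v_i$ (LMW, Lemma 1). Let $k_{i,t}$ be their number before cycle $t$, and let $\bar\mu_{i,t}$ be their average. Set
$$
Q_{i,t}=\frac{\ln\big(1+\sqrt{Nt\sum_{s<t}M_s}\big)}{k_{i,t}},\qquad
\Delta_{i,t}=\max\{\sqrt{\bar\mu_{i,t}},\bar\mu_{i,t}\}\sqrt{48Q_{i,t}}+48Q_{i,t},
$$
and $v^{\rm UCB}_{i,t}=1/\max\{1/v_{\max},\,\bar\mu_{i,t}-\Delta_{i,t}\}$. If $k_{i,t}=0$, set $v^{\rm UCB}_{i,t}=v_{\max}$. The *UCB-only heuristic* chooses $u_t\in\arg\max_uR(u;v_t^{\rm UCB},r)$.

**Theorem 5.** *(a) On every instance, almost surely,*
$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}R(u_t;v,r)\ \ge\ \frac{R^*(v)}{\rho(\mathcal M)}\ \ge\ \frac{R^*(v)}{1+\ln\lambda}.
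$$

*(b) For every $\lambda>1$ and $\delta\in(0,1)$, there is an instance with mean traffic $\lambda$ on which, with probability at least $1-\delta$,*
$$
R(u_t;v,r)\le\frac{R^*(v)}{1+\ln\lambda-\delta}\qquad\text{for all }t.
$$

Thus the profit tuning of LMW can be worth a factor $1+\ln\lambda$ in the long run, and never more. Under Poisson traffic, omitting it costs at most a $(1+o(1))\sqrt{(\ln\lambda)/\lambda}$ share of the profit.

Lemma 1 also gives a smaller valid tuning. Let $z$ be the optimal one-customer profit under $v^{\rm UCB}$. Whenever $v^{\rm LCB}\le v\le v^{\rm UCB}$, adding $(1-v_i^{\rm LCB}/v_i^{\rm UCB})(z-r_i)^+$ to $r_i$ makes the estimate optimistic for every plan. Products with $r_i\ge z$ need no tuning.

## 7. Concluding Remarks

The failure of monotonicity found by LMW can be arbitrarily large, and its size is governed by the traffic distribution. The exact worst case for mean traffic $\lambda$ is $1+\ln\lambda$.

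Several refinements remain open. We have not optimized the constants $26$ and $178$, and we do not know whether the supremum of $\rho$ in Theorem 4 equals $G_n$. Theorem 5(b) uses a large $v_{\max}$, whereas Theorem 1 is tight with attractions at most $1$. Finally, the price of popularity may be smaller when total capacity is the only constraint.

# Electronic Companion

## EC.1. Proof of Lemma 1

Write $W_m(u)=V_m(u;w,\hat r)$ and $S=S(u)$. We use induction on $m$, noting that smaller plans inherit (1). The case $m=0$ is trivial. Since $(\hat r_i-z)^+=(r_i-z)^+$, every subset of $S$ earns at most $z$ from one customer under $(w,\hat r)$.

Let $D_0=W_{m-1}(u)-W_m(u)$ and, for $i\in S$,
$$
D_i=\hat r_i+W_{m-1}(u-e_i)-W_m(u).
$$
Conditioning on the first choice gives $D_0+\sum_{i\in S}w_iD_i=0$. We claim that
$$
D_i\ge-(z-\hat r_i)^+\qquad(i\in S). \tag{2}
$$

Run $u$ and $u-e_i$ on the same Poisson processes. The second choice sequence is the first with the $u_i$-th purchase of $i$ deleted. If that entry is among the first $m-1$, the pathwise difference defining $D_i$ is zero. Otherwise, the difference is $\hat r_i$ minus the profit from customer $m$ under $u$. The latter event is determined by the first $m-1$ choices under $u$, so the conditional mean of the difference is at least $\hat r_i-z$. This proves (2).

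Now condition on the first choice under $v$. The induction hypothesis gives
$$
\begin{aligned}
\Big(1+\sum_{i\in S}v_i\Big)\big(V_m(u;v,r)-W_m(u)\big)
&\le D_0+\sum_{i\in S}v_i\big(D_i-\hat r_i+r_i\big)\\
&=-\sum_{i\in S}\big[(w_i-v_i)D_i+v_i(\hat r_i-r_i)\big]\\
&\le\sum_{i\in S}\big[(w_i-v_i)(z-\hat r_i)^+-v_i(\hat r_i-r_i)\big].
\end{aligned}
$$
Every term in the last sum vanishes, because $(z-\hat r_i)^+=(v_i/w_i)(z-r_i)^+$. □

## EC.2. Proofs for Section 4.2

**Proof of Lemma 2.** Fix a plan with $s$ products. With probability tending to $1$, the first $s$ choices are purchases. In the limit they occur in increasing index order under $v$, in uniformly random order in (a), and in decreasing index order in (b). In each case the best plan of size $s$ is $\{1,\dots,s\}$. Customer $k$ arrives with probability $p_k$, which gives the stated limits. □

**Theorem 1 with attractions at most one.** Keep $p_k$, $a_k$ and $\varepsilon$ from Example 1. For an integer $L>n$, let $C=L^n$. Class $k\in[n]$ consists of $C$ products, each with capacity $1$, profit $a_k$ and attraction $L^{1-k}$ under $v$. Take $w\equiv1$.

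Define new traffic $M'$ by dividing customers into consecutive blocks. Block $1$ is the first customer, who always arrives. For $2\le k\le n$, block $k$ has $C$ customers, and $\mathbb P(M'\ge j)=p_k/C$ for each position $j$ in it. No later customers arrive. Then $\mathbb EM'=\lambda$.

Stock every product under $v$. A customer in block $k$ has at most $(k-1)C$ predecessors. At least $C$ products from classes $1,\dots,k$ therefore remain, with total attraction at least $CL^{1-k}$. The other classes and the outside option have total attraction at most $nCL^{-k}$. She thus yields at least $a_k$ with probability at least $1-n/L$, and
$$
R^*(v)\ge(1-n/L)\Sigma_n.
$$

Under $w$, consider a plan with $s$ products. By symmetry, they have equal expected sales. By concavity, total expected sales are at most $\mathbb E\min\{M',s\}\le(1+s/C)^\varepsilon$, and the average unit profit is at most $\min\{1,(s/C)^{-\varepsilon}\}$. Hence $R^*(w)\le2^\varepsilon$. Let $L\to\infty$ and then $n\to\infty$. □

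## EC.3. Proof of Lemma 3

For a given plan, let $y(\tau)=\mathbb EY(\tau)=\tau+\sum_{i\ge1}f_i(\tau)$. Note that $f_i'(\tau)=v_i\mathbb P(\Pi_i(\tau)<u_i)$. The compensation formula gives
$$
V_m(u;v,r)=\sum_{i\ge1}r_i\int_0^\infty v_i\,\mathbb P\big(\Pi_i(\tau)<u_i,\ Y(\tau)<m\big)\,d\tau. \tag{3}
$$

**Step 1: Variance bounds.** Fix $\tau>0$ and suppress it from the notation. For a Poisson variable $\Pi$ with mean $\mu$, the Poincaré inequality (Klaassen 1985) states that
$$
\operatorname{Var}h(\Pi)\le\mu\,\mathbb E[(h(\Pi+1)-h(\Pi))^2].
$$
Put $d_j=\tau f_j'$. This inequality and concavity give
$$
\operatorname{Var}Z_j\le d_j\le f_j,\qquad \operatorname{Var}Y\le\tau y'\le y. \tag{4}
$$

For a stocked product $i$, we next show that
$$
v_i\,\mathbb E\big[\mathbf 1\{\Pi_i<u_i\}(Y-y)^2\big]\le8f_i\,y'. \tag{5}
$$
Let $\mu=v_i\tau$. By independence, $\tau$ times the left side equals $d_i\sum_{j\ne i}\operatorname{Var}Z_j+J$, where
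$$
J=\mu\,\mathbb E[\mathbf 1\{\Pi_i<u_i\}(\Pi_i-f_i)^2]\le\mu\operatorname{Var}Z_i\le\mu d_i .
$$
The identity $\mu\mathbb Eh(\Pi_i)=\mathbb E[\Pi_ih(\Pi_i-1)]$ gives $d_i=\mathbb E[\Pi_i\mathbf 1\{\Pi_i\le u_i\}]$. It also gives
$$
J=\mathbb E[\Pi_i\mathbf 1\{\Pi_i\le u_i\}(\Pi_i-1-f_i)^2]\le2u_i\operatorname{Var}Z_i+2d_i\le4u_id_i .
$$
Split $\Pi_i$ into $u_i$ independent Poisson variables of equal mean and count the nonzero ones. This shows that $f_i\ge u_i(1-e^{-\mu/u_i})\ge\frac12\min\{\mu,u_i\}$. Therefore $J\le8f_id_i$, and (5) follows from (4).

**Step 2: Lower bound.** Let $s=m-1-\sqrt m$, and let $(u,\tau_0,g)$ attain $\Phi_v(s)$. For fixed $(u,\tau_0)$ the problem is a fractional knapsack, so we may assume that at most one product $j$ has $0<g_j<f_j(\tau_0)$.

Drop the products with $g_i=0$, and lower $u_j$ to the least level at which $f_j(\tau_0)\ge g_j$. One unit changes $f_j$ by at most $1$. The new plan therefore satisfies
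$$
\sum_ir_if_i(\tau_0)\ge\Phi_v(s),\qquad y(\tau_0)\le m-\sqrt m.
$$

Conditioning on $\Pi_i<u_i$ makes $Y$ stochastically smaller. For $\tau\le\tau_0$, Chebyshev's inequality and (4) give
$$
v_i\,\mathbb P(\Pi_i<u_i,\ Y\ge m)\le f_i'\,\frac{\tau y'}{(m-y)^2}\le f_i(\tau_0)\frac{y'}{(m-y)^2}.
$$
The integral of the right side over $[0,\tau_0]$ is at most $f_i(\tau_0)/\sqrt m$. By (3),
$$
V_m^*(v)\ge(1-1/\sqrt m)\,\Phi_v(s)\ge(1-1/\sqrt m)\frac sm\,\Phi_v(m)\ge(1-3/\sqrt m)\,\Phi_v(m).
$$

**Step 3: Upper bound.** Take an optimal plan. Define $\tau_0\le\tau_1$ by $y(\tau_0)=m+4\sqrt m$ and $y(\tau_1)=2m$. For every $\tau$ we have $\sum_ir_if_i(\tau)\le\Phi_v(y(\tau))$. Split (3) into three parts.

- The interval $[0,\tau_0]$ contributes at most $\Phi_v(m+4\sqrt m)\le(1+4/\sqrt m)\Phi_v(m)$.
- By (5), the interval $[\tau_0,\tau_1]$ contributes at most $8\Phi_v(2m)\int_{\tau_0}^{\tau_1}y'/(y-m)^2\,d\tau\le4\Phi_v(m)/\sqrt m$.
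- By (4), $\mathbb P(Y(\tau_1)<m)\le2/m$. The stock remaining at $\tau_1$ is a feasible plan, so later times contribute at most $(2/m)V_m^*(v)$.

Thus $(1-2/m)V_m^*(v)\le(1+8/\sqrt m)\Phi_v(m)$. For $m\ge16$ this implies the stated bound. □

## EC.4. Proof of Theorem 2

**Upper bound in (a).** For $m\ge36$, Lemma 3 and $\Phi_v\le\Phi_w$ give
$$
\rho_m\le\frac{1+10/\sqrt m}{1-3/\sqrt m}\le1+\frac{26}{\sqrt m}.
$$
For $m<36$, Theorem 1 gives $\rho_m\le1+\ln m\le1+26/\sqrt m$.

**Lower bound in (a).** Take two products with profits $(2,1)$ and capacities $(c,m)$, where $c=\lfloor m/2\rfloor$. Let $v_1=w_1=\kappa$ for a constant $\kappa\ge16$ chosen below. Put $\theta=c/\kappa$.

As $w_2\to\infty$, product 2 sells first and leaves $k=m-u_2$ customers. Let $B\sim\mathrm{Bin}(k,\kappa/(1+\kappa))$. The limiting profit is at most
$$
m-k+2\mathbb E\min\{B,c\}=m+c-\frac{\mathbb EB}\kappa-\mathbb E|B-c|\le m+c-\theta-\Big(1-\frac1\kappa\Big)\mathbb E|B-c|.
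$$
If $|\mathbb EB-c|>\sqrt\theta$, then $\mathbb E|B-c|>\sqrt\theta$. Otherwise $\operatorname{Var}B\sim\kappa\theta/(1+\kappa)$, and the central limit theorem gives $\mathbb E|B-c|\ge(1-o(1))\sqrt{2\operatorname{Var}B/\pi}$, uniformly over such $k$. For large $m$, and then large $w_2$, we obtain
$$
R^*(w)\le m+c-\theta-\sqrt\theta/2.
$$

Now define $v_2$ by $(m-c)/(1+v_2)=\theta+\sqrt\theta/8$, and stock $(c,m)$. Let $\sigma$ be the time at which $\Pi_0+\Pi_2$ reaches $m-c$. Since $Y(\sigma)\le m$, all sales up to $\sigma$ occur within the cycle. As $\mathbb E\Pi_0(\sigma)=\theta+\sqrt\theta/8$,
$$
R^*(v)\ge m+c-\theta-\sqrt\theta/8-2\,\mathbb E(c-\Pi_1(\sigma))^+.
$$

The variable $\Pi_1(\sigma)$ is a sum of $m-c$ i.i.d. geometric variables whose common mean tends to $1$. It has mean $c+\kappa\sqrt\theta/8$ and variance asymptotic to $2\kappa\theta$. For a standard normal $\xi$, the central limit theorem and uniform integrability give
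$$
\mathbb E(c-\Pi_1(\sigma))^+/\sqrt\theta\ \longrightarrow\ \sqrt{2\kappa}\;\mathbb E\big(\xi-\sqrt{\kappa/128}\big)^+ .
$$
Choose $\kappa$ so large that this limit is below $1/16$. Then $R^*(v)-R^*(w)\ge\sqrt\theta/4$ for large $m$. Since $R^*(w)\le2m$, the claim follows.

**Upper bound in (b).** Let $m=\lfloor\lambda-\sqrt{\lambda\ln\lambda}\rfloor$. The Chernoff bound gives $\mathbb P(M<m)\le\lambda^{-1/2}$, so $\mathbb E\max\{M,m\}\le\lambda+\sqrt\lambda$. By Lemma 3,
$$
R^*(v)\le\mathbb EV^*_{\max\{M,m\}}(v)\le\Big(1+\frac{10}{\sqrt m}\Big)\frac{\lambda+\sqrt\lambda}{m}\,\Phi_w(m),
$$
$$
R^*(w)\ge\mathbb P(M\ge m)V_m^*(w)\ge\big(1-\lambda^{-1/2}\big)\Big(1-\frac3{\sqrt m}\Big)\Phi_w(m).
$$
The ratio is at most $1+\sqrt{(\ln\lambda)/\lambda}+O(\lambda^{-1/2})$.

**Lower bound in (b).** Lemma 2 does not require $p_1=1$. Apply its part (b) with $r_1=h:=\lambda/\ln\lambda$ and all other profits equal to $1$. For large $\lambda$ and then large $N$, the limit of $R^*(v)$ is at least $\lambda+h-2$. The limit of $R^*(w)$ is $\max_s[\ell(s-1)+hp_s]$.

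Fix $\eta\in(0,1)$ and let $x=\sqrt{(1-\eta)\lambda\ln\lambda}$. For $s\le\lambda-x$, the bracket is at most $\lambda+h-x$. For $s>\lambda-x$, it is at most $\lambda+h-h\,\mathbb P(M\le\lambda-x)$.

The Poisson moderate-deviation estimate gives $\mathbb P(M\le\lambda-x)=\lambda^{-(1-\eta)/2+o(1)}$. So the second bound is also at most $\lambda+h-x$ for large $\lambda$. Hence $\rho\ge1+(1-o(1))x/\lambda$. Let $\eta\downarrow0$. □

## EC.5. Proof of Theorem 3

**Upper bounds.** By Lemma 4,
$$
R^*(v)\le\mathbb EV_M^*(v)\le\mathbb E[\rho_MH(M)]\,R^*(w).
$$
Theorem 1 gives $\rho_m\le5$ for $m\le54$, and Theorem 2(a) gives it for $m\ge55$. Thus $\rho\le5\Gamma$.

If $2^j\le m<2^{j+1}$, two cycles with at least $2^j$ customers each suffice to reach $m$. Hence $H(m)\le2/\mathbb P(M\ge2^j)$, and
$$
\rho\le\Gamma+26\,\mathbb E\frac{H(M)}{\sqrt M}\le\Gamma+52\sum_{j\ge0}2^{-j/2}<\Gamma+178.
$$

**General lower bound.** Let $\psi(s)=s/\ell(s)$. Wald's identity gives Erickson's inequality:
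$$
H(m)\ell(m)=\mathbb E\sum_{j\le\nu_m}\min\{M_j,m\}\le2m,\qquad\text{so }H\le2\psi.
$$
The function $\psi$ is nondecreasing, and $\psi(s)/s$ is nonincreasing. Put $A(0)=0$ and
$$
A(s)=\tfrac12\inf_{j\ge1}\psi(j)(1+s/j)\qquad(s\ge1).
$$
Then $A$ is concave and nondecreasing, and $\psi/2\le A\le\psi$ on the positive integers.

Apply Lemma 2(a) with $r_k=A(k)-A(k-1)$. The limit of $R^*(w)$ is at most $1$. Letting $N\to\infty$ gives $\rho\ge\mathbb EA(M)\ge\Gamma/4$.

**Monotone $q$.** Let $P(\zeta)=\sum_{k\ge1}p_k\zeta^{k-1}$ and $Q(\zeta)=\sum_{k\ge1}q_k\zeta^{k-1}$. The number $q_k$ is the probability that some partial sum $M_1+\dots+M_j$, with $j\ge0$, equals $k-1$. For $|\zeta|<1$ we thus have $Q=1/(1-\mathbb E\zeta^M)$, while $1-\mathbb E\zeta^M=(1-\zeta)P$. Therefore
$$
P(\zeta)Q(\zeta)=\frac1{1-\zeta},\qquad \Gamma=\sum_kp_kq_k. \tag{6}
$$

The first identity says that $\sum_{k\le s}q_{s+1-k}p_k=1$ for every $s$. If $q$ is nonincreasing where $p_k>0$, apply Lemma 2(b) with $r_k=q_k$ and let $N$ exhaust that range. This gives $\rho\ge\Gamma$.

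Kaluza's theorem states that if the coefficients of $P$ are positive and log-convex, then all nonconstant coefficients of $1/P$ are nonpositive. Since $1/P=(1-\zeta)Q$, the sequence $q$ is then nonincreasing. □

## EC.6. Proof of Theorem 4

Landau's theorem states that if $b(\zeta)=\sum_{k\ge0}b_k\zeta^k$ is analytic with $|b|\le1$ on the open unit disk, then $|b_0+\dots+b_{n-1}|\le G_n$.

If $M\le n$, then $P$ is a real polynomial of degree $d\le n-1$ with $P(0)=1$. By (6) it has no zero in the open disk. Write $P(\zeta)=\prod_{j\le d}(1-\omega_j\zeta)$, where $|\omega_j|\le1$ and the $\omega_j$ are closed under conjugation. The function
$$
b(\zeta):=\frac{\zeta^{n-1}P(1/\zeta)}{P(\zeta)}=\zeta^{n-1-d}\prod_{j\le d}\frac{\zeta-\bar\omega_j}{1-\omega_j\zeta}
$$
is analytic and bounded by $1$ on the disk. By (6),
$$
b_0+\dots+b_{n-1}=[\zeta^{n-1}]\frac{b(\zeta)}{1-\zeta}=[\zeta^{n-1}]\Big(Q(\zeta)\sum_{k\le n}p_k\zeta^{n-k}\Big)=\Gamma .
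$$
Thus $\Gamma\le G_n$. Theorem 3 and Lemma 4 give the two upper bounds.

For tightness, take $p_k=\gamma_{k-1}$ for $k\le n$. Then $P$ agrees with $(1-\zeta)^{-1/2}$ through degree $n-1$. By (6), so does $Q$. Hence $q_k=\gamma_{k-1}$ is decreasing for $k\le n$, and $\rho\ge\Gamma=G_n$.

In the instance of Lemma 2(b) with $N=n$ and $r_k=q_k$, we have $R^*(w)\to1$ and $V_m^*(w)\to\sum_{k\le m}q_k=H(m)$ for $m\le n$. Therefore $\mathbb EV_M^*(w)/R^*(w)\to G_n$. □

## EC.7. Proof of Theorem 5

**(a)** All statements in this part hold almost surely. The numerator of $Q_{i,t}$ is $\Theta(\ln t)$. If $k_{i,t}$ stays bounded, then $v^{\rm UCB}_{i,t}=v_{\max}$ eventually. Otherwise $\bar\mu_{i,t}\to1/v_i$. In both cases $\liminf_tv_{i,t}^{\rm UCB}\ge v_i$.

Each $R(u;\cdot,r)$ is uniformly continuous on $[0,v_{\max}]^N$. Applying Definition 1 to the componentwise maximum of $v$ and $v_t^{\rm UCB}$ therefore gives
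$$
\liminf_tR^*(v_t^{\rm UCB})\ge R^*(v)/\rho(\mathcal M). \tag{7}
$$

A cycle that stocks $i$ sells it with conditional probability at least $v_i/(1+Nv_{\max})$. By the martingale strong law, only $O(\sqrt T)$ of the first $T$ cycles stock a product with $k_{i,t}\le\sqrt T$.

In all other cycles $t\le T$, every stocked product has $Q_{i,t}=O(\ln T/\sqrt T)$ and $v^{\rm UCB}_{i,t}=v_i+o(1)$, uniformly as $T\to\infty$. In those cycles $R(u_t;v,r)=R^*(v_t^{\rm UCB})+o(1)$. Average over $t$ and apply (7) and Theorem 1.

**(b)** Use the traffic of Example 1, with $N=n$ and $\mathcal U=\{0,1\}^n$. For a small $\eta>0$, let $r_1=1$ and $r_k=(1-\eta)a_k$ for $k\ge2$. Let $v_k=L^{n+1-k}$ and $v_{\max}=L^n$.

In the limit of Lemma 2(a), every plan other than $e_1$ earns strictly less than $1$. So there is $\beta>0$ such that, for all large $L$, these plans earn less than $1-\beta$ when every attraction equals $v_{\max}$.

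Lowering only the attraction of product 1 cannot raise their profits. It delays that product's single entry in the choice sequence, and any entry that replaces it has profit at most $1$. Meanwhile, $e_1$ earns more than $1-\beta$ whenever product 1 has attraction at least $1/\beta$.

For large $L$, the heuristic therefore chooses $e_1$ in every cycle as long as $\bar\mu_{1,t}\le\beta$. The maximal inequality for running averages of nonnegative i.i.d. variables shows that this condition ever fails with probability at most $L^{-n}/\beta$.

The plan $e_1$ earns at most $1$, whereas $\lim_{L\to\infty}R^*(v)\ge(1-\eta)\Sigma_n$. Choose $n$ large, $\eta$ small, and finally $L$ large. □
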